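\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,mathtools,geometry,natbib}

\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tW}{\widetilde{W}}

\begin{document}

\title{Critical memory: the exact threshold at which memory replaces width in neural differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this paper, we determine how much memory a neural differential equation needs to approximate every continuous map from $[-1,1]^n$ to $\R^q$ without extra hidden coordinates. For delay, densely connected, momentum and Caputo networks of order $1<\alpha\le 2$ with a $K$-Lipschitz vector field, the minimal width is $n+q$ below an explicit value $K_*$ and $\max(n,q)$ above it. For a delay $\tau$, the product $K_*\tau$ decreases from $1$ to $1/e$ as the depth grows, which locates the transition found by Kuehn and Kuntz. We also compute the exact Lipschitz constant up to which non-augmented delay networks with bounded weights are universal. Finally, we show that the same drop in width occurs for Caputo networks of order $\alpha<1$, unless $n=q=1$, and that it happens at $K\sim\log\frac{1}{1-\alpha}$ as $\alpha\to1$.\\

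\noindent\textbf{MS-Classification 2020:} 68T07, 41A30, 34K11, 26A33
\end{abstract}

\section{Introduction}
A neural ordinary differential equation is a residual network of continuous depth, in which the input is carried to the output by the flow of a vector field (\citet{chen}). Since a flow is a homeomorphism, such a network is not a universal approximator unless its state is augmented with extra coordinates (\citet{dupont}, \citet{zhang}). For maps from $\R^n$ to $\R^q$, a state of dimension $n+q$ is enough (\citet{kk23}).

A second remedy is to let the network remember its earlier states. This has been done with delays (\citet{zhu}), momentum (\citet{sander}, \citet{ruiz}) and fractional derivatives (\citet{coelho}, \citet{kang}). The question of how much memory is needed was studied by \citet{kk25} for networks with delay $\tau$ and a $K$-Lipschitz vector field (see also the survey \citet{chemnitz}). They proved that width $n$ is not universal if $K\tau$ is sufficiently small and the weights and the field are bounded, and that width $\max(n,q)$ is universal if $K\tau$ is sufficiently large. These results show that there is a transition but do not locate it. They also leave undecided the widths between $n$ and $n+q$ when the memory is small, and the corresponding statement for densely connected networks of finite depth is put forward there as an expectation.

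We find the transition exactly, for all these widths and for a class of architectures that includes both delay and densely connected networks. To describe this class, we first fix some notation. Throughout, $\|\cdot\|$ is the maximum norm or the induced matrix norm, $e_i$ are the coordinate vectors, and the dimensions $n,q\ge1$ and the depth $T>0$ are fixed.

\begin{defi}[Network with memory]
A memory consists of a kernel $k\in L^1(0,T)$, positive on $(0,T]$, and non-empty compact sets $J_s\subseteq[0,s]$ such that $d(s)\coloneqq\min J_s$ is measurable. It is monotone if $k$ is absolutely continuous and non-decreasing on $[0,T]$. A $K$-field of width $m$ is a map $F:[0,T]\times C([0,T];\R^m)\to\R^m$, measurable in $s$, such that $F(\cdot,0)$ is bounded and
\[
\|F(s,y)-F(s,\tilde y)\|\le K\max_{t\in J_s}\|y(t)-\tilde y(t)\|.
\]
For $u\in\R^m$, we denote by $y^u$ the solution of
\begin{equation}\label{eq:net}
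y(t)=u+\int_0^t k(t-s)F(s,y)\,ds.
\end{equation}
A $K$-network of width $m$ is a map $\Phi:\R^n\to\R^q$ of the form $\Phi(x)=\tW\,y^{Wx+b}(T)+\tilde b$, for arbitrary matrices $W,\tW$ and vectors $b,\tilde b$.
\end{defi}

For example, $k=1$ and $J_s=[(s-\tau)_+,s]$, with $0<\tau\le T$, give the delay networks of \citet{kk25}, whose initial history is constant. The choice $k(t)=t^{\alpha-1}/\Gamma(\alpha)$ and $J_s=\{s\}$ gives Caputo networks of order $\alpha$, with zero initial velocity if $1<\alpha\le2$. More examples appear in Section \ref{sec:app}.

If $\beta\geq0$ is such that $K\int_0^Tk(s)e^{-\beta s}ds\le\frac12$, the right-hand side of \eqref{eq:net} is a contraction for the norm $\sup_te^{-\beta t}\|y(t)\|$. So $y^u$ exists, is unique and is the limit of the Picard iterates. Moreover, if $\tilde y$ solves \eqref{eq:net} with a continuous term $\xi(t)$ added to the right-hand side, then
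\begin{equation}\label{eq:stab}
\sup_t\|\tilde y(t)-y^u(t)\|\le 2e^{\beta T}\sup_t\|\xi(t)\|.
\end{equation}
In particular, $u\mapsto y^u(T)$ is Lipschitz, with a constant that is common to all $K$-fields.

\begin{defi}[Minimal width]
Given a memory and $K>0$, the minimal width $m(K)$ is the least $m$ such that the $K$-networks of width $m$ are dense in $C([-1,1]^n;\R^q)$ for the uniform norm.
\end{defi}

\section{Critical Lipschitz constant}
The threshold will be read from a single sequence of iterated integrals.

\begin{defi}[Critical Lipschitz constant]
Let $S_0=1$ and $S_j(t)\coloneqq\int_0^tk(t-s)S_{j-1}(d(s))\,ds$ for $j\ge1$, and let
\begin{equation}\label{eq:series}
E_K(t)\coloneqq\sum_{j\ge0}(-K)^jS_j(t).
\end{equation}
For a monotone memory, the critical Lipschitz constant $K_*$ is the smallest positive zero of $K\mapsto E_K(T)$, with $K_*=\infty$ if there is none.
\end{defi}

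For Caputo networks, $(S_j)_j$ is the fractional signature of the linear path $t\mapsto t$, and $S_j(t)=t^{j\alpha}/\Gamma(1+j\alpha)$ by Proposition 1 of \citet{corcuera} (see \citet{hager} for other kernels). As in their Theorem 2, the partial sums of \eqref{eq:series} are the Picard iterates of a linear equation, here
\begin{equation}\label{eq:E}
E_K(t)=1-K\int_0^tk(t-s)E_K(d(s))\,ds.
\end{equation}
Hence the series converges uniformly for $t\in[0,T]$ and bounded $K$.

We first show that below $K_*$ no network can bring two trajectories together faster than \eqref{eq:E} does. The proof uses the generalised characteristic equation of oscillation theory (\citet{gyori}, Chapter 3).

\begin{prop}[Separation of trajectories]\label{p:sep}
Let the memory be monotone and let $K<K_*$. Then $E_K>0$ on $[0,T]$, and every $K$-field satisfies
\begin{equation}\label{eq:sep}
E_K(t)\|u-v\|\le\|y^u(t)-y^v(t)\|\le E_K(t)^{-1}\|u-v\|.
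\end{equation}
In addition, if $K_*<\infty$, then $E_{K_*}\ge0$ on $[0,T]$.
\end{prop}
\begin{proof}
Since $k$ is non-negative and non-decreasing, \eqref{eq:E} shows that $E_K$ is non-increasing whenever it is non-negative on $[0,T]$. Suppose that $\min_tE_K(t)\le0$ for some $K>0$, and let $K_1$ be the least such value. By continuity $\min_tE_{K_1}(t)=0$, so $E_{K_1}(T)=0$ and $K_1=K_*$. This proves both claims about the sign.

Now fix $K<K_*$. For a bounded measurable function $\ell\ge0$, put
\[
\mathcal T\ell(t)\coloneqq Kk(0)\exp\Big(\int_{d(t)}^t\ell\Big)+K\int_0^tk'(t-s)\exp\Big(\int_{d(s)}^t\ell\Big)ds.
\]
Differentiating \eqref{eq:E}, we see that $\lambda\coloneqq-E_K'/E_K$ is bounded, non-negative and satisfies $\lambda=\mathcal T\lambda$ almost everywhere.

Let $u\ne v$, $z=y^u-y^v$, $r=\|z\|$ and $g(s)=F(s,y^u)-F(s,y^v)$. Then $z$ is Lipschitz and
\[
z'(t)=k(0)g(t)+\int_0^tk'(t-s)g(s)\,ds.
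\]
Take an interval $[0,t_1]$ on which $r>0$, and let $\ell=\|z'\|/r$ there. As $|(\log r)'|\le\ell$, for $s\le t\le t_1$ we have
\[
\|g(s)\|\le K\max_{J_s}r\le Kr(t)\exp\Big(\int_{d(s)}^t\ell\Big).
\]
Hence $\ell\le\mathcal T\ell$. The exponential is increasing and locally Lipschitz, so for some constant $C$,
\[
(\ell-\lambda)_+(t)\le(\mathcal T\ell-\mathcal T\lambda)_+(t)\le C\int_0^t(\ell-\lambda)_+ .
\]
By Gronwall's inequality, $\ell\le\lambda$. Integrating $|(\log r)'|\le\lambda$ gives \eqref{eq:sep} on $[0,t_1]$. Thus $r\ge E_K(T)r(0)$ on every such interval, so $r$ has no first zero and we can take $t_1=T$.
\end{proof}

Separation turns out to exclude every width below $n+q$, however large or badly conditioned the affine layers are. Fix a Lipschitz curve $\gamma:[0,\infty)\to\R^q$ that vanishes on $[0,\frac12]$ and satisfies $\gamma(s_i)=e_i$ at $s_i=\frac12+\frac{i}{2q}$, for $1\le i\le q$. Let $\Psi_0(x)\coloneqq\gamma(\|x\|)$.

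\begin{prop}[Obstruction below width $n+q$]\label{p:bu}
Let $H:\R^m\to\R^m$ be $C$-Lipschitz, let $\Phi(x)=\tW H(Wx+b)+\tilde b$ and let $\varepsilon=\max_{\|x\|\le1}\|\Phi(x)-\Psi_0(x)\|$.
\begin{enumerate}
\item[(a)] If $m<\max(n,q)$, then $\varepsilon\ge1/(4q)$.
\item[(b)] If $m<n+q$ and $\|H(u)-H(v)\|\ge c\|u-v\|$ for all $u,v$, with $c>0$, then $\varepsilon\ge c/(4qC)$.
\end{enumerate}
\end{prop}
\begin{proof}
Since $c\le C$, in both parts we may suppose that $\varepsilon<1/(4q)$. Let $\sigma=\min_{\|x\|=1}\|Wx\|$, attained at $x_0$. Let $Z$ be the $m\times q$ matrix with columns $H(s_iWx_0+b)-H(b)$. Each column has norm at most $C\sigma$, and $\tW Ze_i=\Phi(s_ix_0)-\Phi(0)$ is within $2\varepsilon$ of $e_i$. Therefore
\[
\|Z\|\le qC\sigma,\qquad\|\tW Z-I\|\le2q\varepsilon<\tfrac12 .
\]
So $U=Z(\tW Z)^{-1}$ is a right inverse of $\tW$ with $\|U\|\le2qC\sigma$. This forces $m\ge q$ and $\sigma>0$, and the latter forces $m\ge n$. That proves (a).

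For (b), let $\Delta(x)=H(Wx+b)-H(-Wx+b)$. The map $x\mapsto(I-U\tW)\Delta(x)$ is continuous and odd. It takes values in $\ker\tW$, which has dimension $m-q\le n-1$. By the Borsuk--Ulam theorem, it vanishes at some $x$ with $\|x\|=\frac12$. At that point $\Psi_0(\pm x)=0$, and so
\[
c\sigma\le c\|2Wx\|\le\|\Delta(x)\|=\|U(\Phi(x)-\Phi(-x))\|\le4qC\sigma\varepsilon .\qedhere
\]
\end{proof}

Part (a) is a quantitative form of the bottleneck obstruction of \citet{kk25}. In the opposite direction, any linear network that erases its input can be perturbed into one that represents a given map.

\begin{prop}[Representation by collapse]\label{p:col}
Let $m=\max(n,q)$ and consider any memory. Let $M$ be a bounded measurable function with values in the $m\times m$ matrices, and let $A$ solve
\begin{equation}\label{eq:A}
A(t)=I+\int_0^tk(t-s)M(s)A(d(s))\,ds.
\end{equation}
Suppose that $A(T)=0$ and that $A(d(s))$ is invertible for almost every $s$ with $M(s)\ne0$. Then, for every $K>\sup_s\|M(s)\|$, every Lipschitz map $\Psi:\R^n\to\R^q$ is a $K$-network of width $m$.
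\end{prop}
\begin{proof}
For $\delta>0$, let $\chi(s)=\min\{1,(|\det A(d(s))|/\delta-1)_+\}$ and let $B$ solve
\[
B(t)=\int_0^tk(t-s)M(s)\big(B(d(s))+\chi(s)I\big)ds.
\]
The function $A-I$ solves this equation with the added term $\xi(t)=\int_0^tk(t-s)(1-\chi(s))M(s)\,ds$. As $\delta\to0$, the function $(1-\chi)M$ tends to zero boundedly and almost everywhere. Since $k\in L^1$, it follows that $\xi\to0$ uniformly, and then $B(T)\to-I$ by \eqref{eq:stab}. We fix $\delta$ so that $B(T)$ is invertible.

Let $\widehat\Psi(u)=(\Psi(u_1,\dots,u_n),0)\in\R^m$, with Lipschitz constant $L$, and put
\[
Y_t(u)=A(t)u+\varepsilon B(t)\widehat\Psi(u).
\]
On the compact set of times where $|\det A(t)|\ge\delta$, we have $\|A(t)^{-1}\|\le C$ for some $C$. Take $\varepsilon>0$ with $\varepsilon CL\sup\|B\|\le\frac12$. By the contraction principle, at those times $Y_t$ has a $2C$-Lipschitz inverse $X_t:\R^m\to\R^m$, which depends continuously on $t$. Define
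\[
F(s,y)=M(s)\Big(y(d(s))+\varepsilon\chi(s)\widehat\Psi\big(X_{d(s)}(y(d(s)))\big)\Big),
\]
where the second term is zero if $\chi(s)=0$. Its Lipschitz constant is at most $(1+2\varepsilon CL)\sup\|M\|$, so it is a $K$-field for small $\varepsilon$. By the equations for $A$ and $B$, the path $t\mapsto Y_t(u)$ solves \eqref{eq:net}. Hence $y^u(T)=\varepsilon B(T)\widehat\Psi(u)$. It remains to take zero biases, $Wx=(x,0)$, and the first $q$ rows of $(\varepsilon B(T))^{-1}$ as $\tW$.
\end{proof}

The last ingredient concerns width $n$. Maps with a strict minimum are the usual obstruction for narrow networks (\citet{hanin}, \citet{dupont}), and we need to know which trajectories they force to meet.

\begin{prop}[Forced collision]\label{p:deg}
Let $\Phi$ be a network of width $n$ whose first coordinate satisfies $\Phi_1(x)>\Phi_1(0)$ whenever $\|x\|=1$. Then $W$ is invertible, and $y^{Wx+b}(t)=y^b(t)$ for some $t\in[0,T]$ and some $x$ with $\|x\|=1$.
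\end{prop}
\begin{proof}
If $Wx=0$, then $\Phi(x)=\Phi(0)$, so $W$ is invertible. Suppose that $y^{Wx+b}(t)-y^b(t)$ never vanishes for $\|x\|=1$. It is then a homotopy in $\R^n\setminus\{0\}$ from the restriction of $W$ to the unit sphere to a map into the convex set $\{z:(\tW z)_1>0\}$. The second map is null-homotopic in $\R^n\setminus\{0\}$ and the first is not, which is a contradiction.
\end{proof}

We can now state the main result.

\begin{teo}[Minimal width for a monotone memory]\label{t:main}
Let the memory be monotone. Then
\[
m(K)=\begin{cases}n+q&\text{if }0<K<K_*,\\ \max(n,q)&\text{if }K>K_*,\end{cases}
\]
and in both cases every Lipschitz map $\R^n\to\R^q$ is exactly a $K$-network of width $m(K)$. If $K<K_*$, every $K$-network of width less than $n+q$ is at distance at least $E_K(T)^2/(4q)$ from $\Psi_0$. If $K_*<\infty$, then $n<m(K_*)\le n+q$, so $m(K_*)=n+1$ for scalar outputs.
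\end{teo}
\begin{proof}
Lipschitz maps are dense, so for the upper bounds it is enough to represent them. Width $n+q$ does this for every memory and every $K>0$, by the construction of \citet{kk23}. Indeed, write $y=(y^{(1)},y^{(2)})\in\R^n\times\R^q$, start from $(x,0)$ and take $F(s,y)=(0,\varepsilon\Psi(y^{(1)}(d(s))))$ with $\varepsilon$ small. The final state is $(x,\varepsilon S_1(T)\Psi(x))$, and $S_1(T)>0$.

If $K<K_*$, Proposition \ref{p:sep} allows us to apply Proposition \ref{p:bu}(b) to $H(u)=y^u(T)$, with $c=1/C=E_K(T)$. This gives the bound on the distance, and therefore $m(K)=n+q$.

Let $K>K_*$. By Proposition \ref{p:bu}(a), $m(K)\ge\max(n,q)$. Write $E=E_{K_*}$ and let $t_0\le T$ be its first zero. Take $M=-K_*I$ on $[0,t_0]$ and $M=0$ afterwards. The solution of \eqref{eq:A} equals $E(t)I$ on $[0,t_0]$, so $A(d(s))$ is invertible for $s<t_0$. Moreover, $A(T)=aI$, where
\[
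a=1-K_*\int_0^{t_0}k(T-s)E(d(s))\,ds.
\]
Since $E\ge0$, we have $a\ge E(T)=0$. Since $k$ is non-decreasing, we also have $a\le E(t_0)=0$. So $A(T)=0$ and Proposition \ref{p:col} applies.

Finally, suppose that a $K_*$-network of width $n$ is at distance less than $\frac12$ from $x\mapsto\|x\|e_1$. By \eqref{eq:stab}, this remains true when its field is multiplied by a constant slightly less than $1$. Proposition \ref{p:deg} then gives a collision, which contradicts Proposition \ref{p:sep}. Smaller widths are excluded by Proposition \ref{p:bu}(a).
\end{proof}

\section{Delay networks with bounded weights}
The output layer in Proposition \ref{p:col} may be large. For delay networks, we can say exactly what is achievable when the weights are bounded, as they are in \citet{kk25}.

\begin{defi}[Radius of universality]
Let $K,w,\tilde w>0$ and $0<\tau\le T$. The radius of universality $\rho_m$ is the supremum of the $L\ge0$ such that every $L$-Lipschitz map $\R^n\to\R^q$ is a uniform limit on $[-1,1]^n$ of delay $K$-networks of width $m$ with $\|W\|\le w$ and $\|\tW\|\le\tilde w$.
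\end{defi}

In this section we write $E=E_K$ and regard it as the solution on $[-\tau,\infty)$ of $E'(t)=-KE(t-\tau)$ with $E=1$ on $[-\tau,0]$. Let $t_0\in(0,\infty]$ be its first zero, and define
\begin{equation}\label{eq:Lambda}
\Lambda\coloneqq\max\big\{-e^{K(T-v)}E(v):\ t_0\le v\le\min(T,t_0+\tau)\big\},
\end{equation}
with $\Lambda=0$ if $t_0>T$. This number bounds how far two trajectories can move apart if they also have to meet.

\begin{prop}[Expansion after a collision]\label{p:exp}
Let $r:[-\tau,T]\to[0,\infty)$ be Lipschitz and equal to $1$ on $[-\tau,0]$, with $|r'(t)|\le K\max_{[t-\tau,t]}r$ for almost every $t>0$. If $r(t_1)=0$ for some $t_1$, then $r(T)\le\Lambda$.
\end{prop}
\begin{proof}
By Gronwall's inequality, $r(t)\le e^{Kt}$ for $t\geq0$. Let $\bar r=\max_{[0,t_1]}r$, attained at $\bar t$, so that $\bar r\le e^{K\bar t}$. We replace $r$ by the monotone function
\[
g(t)=\max_{[t,t_1]}r\quad(t\le t_1),\qquad g(t)=-\max_{[t_1,t]}r\quad(t\ge t_1).
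\]
It is non-increasing, it equals $\bar r$ on $[-\tau,\bar t]$, and $r\le|g|$. On any interval, its variation is at most that of $r$. Hence $g$ is Lipschitz and, almost everywhere,
\[
-g'(t)\le|r'(t)|\le K\max\{g(t-\tau),-g(t)\}.
\]
The function $g(t-\tau)+g(t)$ is non-increasing, and it is non-negative at $t_1$. Let $t_2$ be the last time in $[t_1,T]$ at which it is non-negative. After $t_2$ we have $|g|'\le K|g|$, so
\begin{equation}\label{eq:after}
r(T)\le e^{K(T-t_2)}|g(t_2)|.
\end{equation}
Before $t_2$ we have $-g'(t)\le Kg(t-\tau)$. So the function $h=\bar r-g\ge0$, which vanishes on $[-\tau,\bar t]$, satisfies
\begin{equation}\label{eq:h}
h'(t)+Kh(t-\tau)\le K\bar r\qquad\text{on }[\bar t,t_2].
\end{equation}

Let $G(s)=E(s-\tau)$ for $s\ge0$ and $G(s)=0$ for $s<0$. Then $G(0)=1$, $G'(s)=-KG(s-\tau)$ for almost every $s>0$, and $G(s)\ge0$ for $s\le t_0+\tau$. Put $v=\min(t_2-\bar t,\,t_0+\tau)$ and $a=t_2-v$. Either $a=\bar t$ or $G(v)=E(t_0)=0$, so in both cases $G(v)h(a)=0$. We multiply \eqref{eq:h} by $G(t_2-t)$ and integrate over $[a,t_2]$. Integrating the first term by parts and shifting the variable in the second, we obtain
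\[
h(t_2)+K\int_{a-\tau}^aG(t_2-t-\tau)h(t)\,dt\le K\bar r\int_0^vG(s)\,ds=\bar r\,(1-E(v)).
\]
The integral on the left is non-negative, so $0\le|g(t_2)|=h(t_2)-\bar r\le-\bar rE(v)$. In particular $v\ge t_0$, and $v$ lies in the range of \eqref{eq:Lambda}. Since $t_2-\bar t\ge v$, inequality \eqref{eq:after} gives
\[
r(T)\le-e^{K(T-t_2+\bar t)}E(v)\le-e^{K(T-v)}E(v)\le\Lambda.\qedhere
\]
\end{proof}

\begin{teo}[Radius of universality of delay networks]\label{t:rad}
For every $m\ge\max(n,q)$ we have
\[
w\tilde w\,\Lambda\le\rho_m\le w\tilde w\,(e^{KT}-1).
\]
The first inequality is an equality if $m=n$, and the second if $m\ge n+q$. In these two cases, every $\rho_m$-Lipschitz map is represented exactly.
\end{teo}
\begin{proof}
Constant maps are always represented, so for the lower bound we may suppose that $\Lambda>0$. Let $v$ attain the maximum in \eqref{eq:Lambda} and let $\Psi$ be $w\tilde w\Lambda$-Lipschitz. The map $\widehat\Psi(u)=(\tilde w\Lambda)^{-1}(\Psi(u_1/w,\dots,u_n/w),0)$ from $\R^m$ to itself is $1$-Lipschitz. As $E(s-\tau)>0$ for $s<v$, we can define a $K$-field by
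\[
F(s,y)=\begin{cases}-Ky(d(s))&\text{if }s<t_0,\\ KE(s-\tau)\,\widehat\Psi\big(y(d(s))/E(s-\tau)\big)&\text{if }t_0\le s<v,\\ Ky(s)&\text{if }s\ge v.\end{cases}
\]
The solution is $E(t)u$ on $[0,t_0]$ and $-E(t)\widehat\Psi(u)$ on $[t_0,v]$, and it then grows exponentially to $y^u(T)=\Lambda\widehat\Psi(u)$. Taking $Wx=(wx,0)$ and $\tW y=\tilde w(y_1,\dots,y_q)$, we get $\Phi=\Psi$.

If $m\ge n+q$ and $\Psi$ is $w\tilde w(e^{KT}-1)$-Lipschitz, then $\bar\Psi(u)=\Psi(u/w)/(\tilde w(e^{KT}-1))$ is $1$-Lipschitz. We start from $(wx,0,0)\in\R^n\times\R^q\times\R^{m-n-q}$ and use the $K$-field
\[
F(s,y)=K\big(y^{(1)}(s),\ e^{Ks}\bar\Psi(e^{-Ks}y^{(1)}(s)),\ 0\big).
\]
The second block of the final state is $\Psi(x)/\tilde w$, so $\Psi$ is again represented.

For the upper bounds, suppose that a network within the weight bounds is at distance $\varepsilon<L/2$ from $x\mapsto L\|x\|e_1$. For $\|x\|=1$, the difference $z=y^{Wx+b}-y^b$ satisfies
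\[
\|z(0)\|\le w,\qquad(\tW z(T))_1\ge L-2\varepsilon>0.
\]
Choose the sign of $x$ so that $(\tW z(0))_1=(\tW Wx)_1\le0$. Gronwall's inequality gives $\|z(T)-z(0)\|\le w(e^{KT}-1)$, and so $L-2\varepsilon\le w\tilde w(e^{KT}-1)$. If $m=n$, we choose $x$ as in Proposition \ref{p:deg} instead. Proposition \ref{p:exp}, applied to $r=\|z\|/\|z(0)\|$, then gives $L-2\varepsilon\le w\tilde w\Lambda$. We conclude by letting $\varepsilon\to0$.
\end{proof}

When $K\tau\ge2$ the radius has a closed form. In the range of \eqref{eq:Lambda} we have $-E(v)\le Kv-1$, with equality at $v=2/K$, and this point maximises $(Kv-1)e^{-Kv}$. Therefore, for $q\le n$,
\[
\rho_n=w\tilde w\,e^{KT-2}.
\]
So no amount of augmentation improves the radius by more than a factor $e^2$. For comparison, the sufficient condition in the first version of \citet{kk25} is $K\tau\ge2(1+L/(w\tilde w))$, which gives the radius $w\tilde w(K\tau/2-1)$.

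Nothing is lost if the field is required to be continuous in time. For delay networks, $E_{K_*}$ changes sign at its first zero, so $t_0=T$ in the proof of Theorem \ref{t:main} and the field constructed there is continuous. In Theorem \ref{t:rad}, we can multiply the field by a continuous cut-off that vanishes near the two switching times, and \eqref{eq:stab} shows that the radii are unchanged.

\section{Caputo networks of order less than one}
Fractional networks are often used with $0<\alpha<1$. The kernel is then decreasing and Theorem \ref{t:main} does not apply. In fact, $x\mapsto\sum_j(-x)^j/\Gamma(1+j\alpha)$ is completely monotone on $[0,\infty)$ (\citet{pollard}), so $E_K$ is positive and decreasing for every $K>0$. \citet{cong} showed that trajectories of such equations cannot meet in dimension one but can in higher dimensions. To make all of them meet at once, we use a case of the loop lemma of convex integration (\citet{gromov}).

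\begin{prop}[Loops with a given mean]\label{p:loop}
If $m\ge2$, every $m\times m$ matrix equals $\int_0^1\Omega(x)\,dx$ for some Lipschitz path $\Omega$ of invertible matrices with $\Omega(0)=\Omega(1)=I$.
\end{prop}
\begin{proof}
The set of such integrals is convex, because loops can be rescaled in time and concatenated. Its closure contains every matrix of positive determinant, since we can travel quickly to that matrix, wait there and return. So the closure contains all singular matrices, and among them all real multiples of $e_ie_j^{\top}$. The set is therefore convex and dense, and in finite dimension such a set is the whole space.
\end{proof}

Rescaling time replaces $K$ by $KT^\alpha$, so we take $T=1$. The function $m(K)$ is non-increasing, and we put
\[
K_-(\alpha)=\sup\{K:m(K)=n+q\},\qquad K_+(\alpha)=\inf\{K:m(K)=\max(n,q)\}.
\]

\begin{teo}[Minimal width for $0<\alpha<1$]\label{t:frac}
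Consider Caputo networks of order $0<\alpha<1$. If $n=q=1$, then $m(K)=2$ for every $K>0$. Otherwise, $0<K_-(\alpha)\le K_+(\alpha)<\infty$ and
\[
K_\pm(\alpha)=(1+o(1))\log\frac1{1-\alpha}\qquad\text{as }\alpha\to1.
\]
\end{teo}
\begin{proof}
We already know that $\max(n,q)\le m(K)\le n+q$. In what follows, $*$ is convolution in time, $\varepsilon=1-\alpha$, $N=\log(1/\varepsilon)$, and $z=z(0)+k*g$ is the difference of two solutions, so that $\|g\|\le K\|z\|$.

Width one: let $z(0)>0$ and write $g=(f-K)z$ with $0\le f\le2K$. By variation of constants, $z=z(0)E_K+G*(fz)$, where $G=-E_K'/K\ge0$. Picard iteration gives $z(1)\ge z(0)E_K(1)>0$. So Proposition \ref{p:bu}(b) settles the case $n=q=1$.

Lower bound for $K_-$: let $\delta=\int_0^1|k-1|$, which is $O(\varepsilon)$, and let $\bar r=\max_{[0,1]}\|z\|$. The function $\tilde z(t)=z(0)+\int_0^tg$ is within $\delta K\bar r$ of $z$. Hence $h=\|\tilde z\|+\delta K\bar r$ satisfies $\|z\|\le h$ and $|h'|\le Kh$, and so
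\[
\bar r\le e^Kh(1)\le e^K\big(\|z(1)\|+2\delta K\bar r\big).
\]
If $2\delta Ke^K<1$, it follows that $\|z(1)\|\ge(e^{-K}-2\delta K)\|z(0)\|$, and Proposition \ref{p:bu}(b) gives $m(K)=n+q$. Thus $K_->0$ and $\liminf_{\alpha\to1}K_-/N\ge1$.

Finiteness of $K_+$: let $m=\max(n,q)\ge2$, fix $0<\eta<\frac14$ and put $t_1=1-\eta$. Given a Lipschitz path $A$ of invertible matrices on $[0,t_1]$ with $A(0)=I$, define
\begin{equation}\label{eq:M}
M(t)=\Big(\frac1{\Gamma(\varepsilon)}\int_0^t(t-u)^{-\alpha}A'(u)\,du\Big)A(t)^{-1}\quad(t\le t_1),\qquad M(t)=0\quad(t>t_1).
\end{equation}
This function is bounded. The convolution of $k$ with $t^{-\alpha}/\Gamma(\varepsilon)$ is $1$, so the solution of \eqref{eq:A} extends the given path. By Fubini's theorem, $A(1)=I+\int_0^{t_1}P(u)A'(u)\,du$, where, with $c_\alpha=1/(\Gamma(\alpha)\Gamma(\varepsilon))$,
\[
P(u)=c_\alpha\int_u^{t_1}(1-s)^{\alpha-1}(s-u)^{-\alpha}ds=c_\alpha\int_0^{\frac{t_1-u}{1-u}}x^{-\alpha}(1-x)^{\alpha-1}dx.
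\]
Integrating by parts, we get
\begin{equation}\label{eq:mean}
A(1)=p_0I+\int_0^{t_1}p(u)A(u)\,du,
\end{equation}
where
\[
p_0=1-P(0)=c_\alpha\int_{t_1}^1x^{-\alpha}(1-x)^{\alpha-1}dx,\qquad p(u)=-P'(u)=\frac{c_\alpha\eta^\alpha}{(t_1-u)^\alpha(1-u)}.
\]

We now choose the path so that \eqref{eq:mean} vanishes. On $[\eta,t_1]$ we take $A(u)=a(u)I$, where $a(u)=e^{-\beta(u-\eta)}$ and $\beta=N/(1-2\eta)$, so that $a(t_1)=\varepsilon$. Let
\[
p_1=\int_0^\eta p,\qquad\nu=\frac1{p_1}\Big(p_0+\int_\eta^{t_1}pa\Big)>0.
\]
Take any $\bar\nu\ge\nu$ and, by Proposition \ref{p:loop}, a loop $\Omega$ with mean $-\bar\nu I$, extended by $I$ on $[1,\infty)$. With $\theta=(1+\nu)/(1+\bar\nu)$, we set
\[
A(u)=\Omega\Big(\frac1{\theta p_1}\int_0^up\Big)\qquad\text{on }[0,\eta].
\]
Then $A(\eta)=I$ and $\int_0^\eta pA=p_1(1-\theta-\theta\bar\nu)I=-p_1\nu I$. Hence $A(1)=0$, and Proposition \ref{p:col} gives $K_+\le\sup\|M\|<\infty$.

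Upper bound for $K_+$: let $\alpha$ be close to $1$, so that $\beta\ge1$, and let $C$ denote constants that depend only on $\eta$ and $m$. As $c_\alpha/\varepsilon\to1$, we have $p_0\le C\varepsilon$, and $\varepsilon/C\le p\le C\varepsilon$ on $[0,\eta]$. Splitting the following integral at $t_1-u=1/\beta$, we also have
\[
\int_\eta^{t_1}pa\le C\varepsilon\Big(e\varepsilon\int_0^{1/\beta}v^{-\alpha}dv+\beta\int_\eta^{t_1}a\Big)\le C\varepsilon(e+1).
\]
So $\nu\le C$, and we can use the same $\bar\nu$ and $\Omega$ for all such $\alpha$. Then $\|A'\|\le C$ and $\|A^{-1}\|\le C$ on $[0,\eta]$, and therefore $\|M\|\le C$ there.

Let $\eta<t\le t_1$. The part of \eqref{eq:M} that comes from $u\in[0,\eta]$ has norm at most
\[
\frac{C\,(t^\varepsilon-(t-\eta)^\varepsilon)}{\Gamma(1+\varepsilon)\,a(t)}\le\frac C{a(t)}\min\Big\{1,\ \varepsilon\log\frac1{t-\eta}\Big\}\le C(e+\log\beta).
\]
Here we used $a(t)\ge1/e$ if $t-\eta\le1/\beta$, and $a(t)\ge\varepsilon$ otherwise. The part that comes from $u\in[\eta,t]$ has norm
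\[
\frac\beta{\Gamma(\varepsilon)}\int_0^{t-\eta}v^{\varepsilon-1}e^{\beta v}dv\le\frac\beta{\Gamma(\varepsilon)}\Big(\frac1\varepsilon+\int_0^N\frac{e^x-1}x\,dx\Big)\le\frac{\beta\,(1+2/N)}{\Gamma(1+\varepsilon)},
\]
because the last integral equals $\sum_{j\ge1}N^j/(j\,j!)\le2e^N/N$. Consequently, $\limsup_{\alpha\to1}K_+/N\le1/(1-2\eta)$, and we let $\eta\to0$.
\end{proof}

\section{Application to common architectures}\label{sec:app}
We now evaluate $K_*$ for four families of monotone memories. The results are collected in Table \ref{table}.

For delay networks, induction gives $S_j(t)=(t-(j-1)\tau)_+^j/j!$. So $K_*\tau$ is the smallest positive root $\kappa$ of the polynomial
\[
\sum_{j\ge0}\frac{(-\kappa)^j}{j!}\Big(\frac T\tau-j+1\Big)_+^j .
\]
For $T/\tau=1,2,3,4$, this root is $1$, $2-\sqrt2$, and approximately $0.482$ and $0.439$. It is classical that $E_K$ stays positive on $[0,\infty)$ if and only if $K\tau\le1/e$ (\citet{gyori}). Hence $K_*\tau$ decreases to $1/e$ as $T/\tau\to\infty$. A memory capacity $K\tau\le1/e$ thus saves no coordinate at any depth, whereas any larger capacity saves $\min(n,q)$ coordinates once the network is deep enough.

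A densely connected residual network with $D$ layers and connections of length at most $R$ is given by
\[
h_{l+1}=h_l+f_l(h_l,\dots,h_{(l-R)_+}),\qquad 0\le l<D,
\]
with $K$-Lipschitz blocks $f_l$. It is exactly a network with memory, with $T=D$, $k=1$, $J_s=\{(\lfloor s\rfloor-R)_+,\dots,\lfloor s\rfloor\}$ and $f_l=\int_l^{l+1}F(s,\cdot)\,ds$. Here $S_j(D)=\binom{D-(j-1)R}{j}$, read as zero when the upper entry is less than $j$. For $R=0$ we get $K_*=1$, the invertibility bound of \citet{behrmann} (see \citet{kkw} for the constraints on narrow residual networks). For $R=1$, the series is a rescaled Chebyshev polynomial of the second kind and $K_*=1/(4\cos^2\frac\pi{D+2})$. For any $R\ge1$, the sequence $E_K(l)$ stays positive if and only if $K\le R^R/(R+1)^{R+1}$ (\citet{erbe}, \citet{gyori}), so this is the limit of $K_*$ as $D\to\infty$. Theorem \ref{t:main} therefore confirms the transition that \citet{kk25} expected at finite depth.

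For momentum networks, $\mu y''+y'=F$ with $y'(0)=0$, we have $k(t)=1-e^{-t/\mu}$ and $J_s=\{s\}$. Then $E_K$ solves $\mu E''+E'+KE=0$. It vanishes somewhere only if $K=\frac1{4\mu}+\mu\omega^2$ with $\omega>0$, and in that case $E_K(t)=e^{-t/(2\mu)}\big(\cos\omega t+\frac{\sin\omega t}{2\mu\omega}\big)$.

For Caputo networks with $1<\alpha\le2$, $K_*T^\alpha$ is the first positive zero of the Mittag-Leffler series $\sum_j(-x)^j/\Gamma(1+j\alpha)$. This zero exists because the series is $\cos\sqrt x$ if $\alpha=2$, and it is asymptotic to $1/(x\Gamma(1-\alpha))<0$ as $x\to\infty$ if $1<\alpha<2$ (\citet{gorenflo}).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}ll@{}}
\hline
Architecture & Critical Lipschitz constant $K_*$\\
\hline
Ordinary differential equation & $\infty$\\
Delay $\tau$ & from $1/\tau$ at $T=\tau$ down to $1/(e\tau)$ as $T\to\infty$\\
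Residual, $R=0$ & $1$\\
Densely connected, $R=1$ & $1/(4\cos^2\frac\pi{D+2})$\\
Densely connected, $R\ge1$ & down to $R^R/(R+1)^{R+1}$ as $D\to\infty$\\
Momentum $\mu$ & $\frac1{4\mu}+\mu\omega^2$, with $\tan\omega T=-2\mu\omega$ and $\frac\pi2<\omega T<\pi$\\
Caputo, $1<\alpha\le2$ & $T^{-\alpha}$ times the first Mittag-Leffler zero\\
\hline
\end{tabular}
\caption{Value at which the minimal width drops from $n+q$ to $\max(n,q)$}
\label{table}
\end{table}

\section{Conclusions}
For a monotone memory, the minimal width falls from $n+q$ to $\max(n,q)$ at a single computable Lipschitz constant. Three questions are not settled here: the width at $K=K_*$ itself when $q\ge2$, the exact radius of delay networks above the threshold when $n<m<n+q$, and whether $K_-(\alpha)=K_+(\alpha)$ for a fixed order $\alpha<1$.

\end{document}
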